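# How Many Mechanisms Does a Heterogeneous Population Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

No single peer prediction mechanism strictly elicits honest evaluations from heterogeneous agents with private beliefs. We ask how many mechanisms it takes. We consider $n$ possible evaluations, all stochastically relevant beliefs, and mechanisms that collect evaluations and predictions for several objects, with payments that are integrably bounded and continuous in the predictions. Let $s(n)$ be the smallest digit sum of $n$ in a prime base. First, suppose that agents choose a mechanism from a menu before seeing any object. The smallest menu for which every best response to honest peers is consistent, i.e. truthful up to a fixed relabeling, has exactly $g(n)=(n-2)(n-s(n))+1$ entries. Second, a designer who assigns mechanisms according to beliefs needs exactly $n!+g(n)-1$ of them to make truthfulness strict. The proofs identify what one mechanism can elicit and then apply a recent theorem on the Schwarz genus of configuration spaces.

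## Introduction

Rating platforms collect opinions from people who judge the same products in very different ways. Such opinions cannot be verified, so a participant is paid by comparing her reports with those of her peers. A payment rule that suits a mainstream reviewer may then reward a contrarian for lying.

Radanovic and Faltings (2015) show that this cannot be avoided: no mechanism is strictly truthful for all heterogeneous agents. They therefore aim for *consistent* reporting, in which an agent applies one fixed permutation to her evaluations, and they make it optimal with the Bayesian Truth Serum (BTS) with Private Priors. They leave open which populations between the homogeneous and the fully heterogeneous admit strict incentives. Related work falls into three groups.

*Label-invariant mechanisms* pay for the information in the reports (Kong and Schoenebeck 2019; Kong 2020). Their sample complexity and their robustness to general strategies have been studied recently (Kong 2026; Aznag et al. 2026; Frongillo 2026). They leave some relabelings tied with the truth.

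*Mechanisms with side information* break these ties. They assume positive correlation (Dasgupta and Ghosh 2013), a known sign pattern of correlations (Shnayder et al. 2016), or a clustering of the agents (Agarwal et al. 2017).

*Characterizations* describe the beliefs that one mechanism can serve. Power diagrams do so for a single object (Frongillo and Witkowski 2017) and for mechanisms that score each object separately (Zheng, Yu, and Chen 2021).

To our knowledge, the least number of mechanisms that together serve everyone has not been studied. We determine it for stochastically relevant beliefs and for payments that are integrably bounded and continuous in the predictions. Let $s(n)$ be the minimum, over primes $q$, of the sum of the base-$q$ digits of $n$, and put

$$g(n)=(n-2)(n-s(n))+1,\qquad K(n)=n!+g(n)-1 .$$

| Number of evaluations $n$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
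| Menu size for strict consistency, $g(n)$ | 1 | 3 | 7 | 13 | 17 |
| Mechanisms for strict truthfulness, $K(n)$ | 2 | 8 | 30 | 132 | 736 |

We first add a score to the BTS with Private Priors, and use it to characterize the sets of posteriors on which one mechanism can be strictly truthful. We then derive the two numbers. In particular, for $n\ge3$ no single mechanism in our class makes consistency strict for all agents. Finally, we show that $K(n)$ is also the answer for minimal mechanisms, on sufficiently large compact sets of beliefs and against memoryless strategies. The value of the Schwarz genus is an input to these results and is not our contribution.

## The Setting

Evaluations take values in $[n]=\{1,\dots,n\}$, where $n\ge2$, and $\Delta$ is the set of distributions on $[n]$. We fix one agent and call the others her peers.

The agent's *belief* $R$ consists of a distribution on a finite set of object types $\omega$, a distribution $R(X|\omega)$ of her own evaluation, and a distribution $R(Z|\omega)$ of a peer's evaluation. All three are fully mixed, and the last two need not be related. Types of different objects are independent, and evaluations are independent given the types. The agent cannot tell her peers apart.

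Her posterior after observing $x$ is $u_x=Pr(Z=\cdot\,|X=x)$, and we call $u=(u_1,\dots,u_n)$ her *table*. All beliefs are assumed to be stochastically relevant, meaning that $u$ lies in

$$\mathcal T=\{u\in(\operatorname{int}\Delta)^n: u_x\ne u_y \text{ for } x\ne y\}.$$

Permutations $\sigma\in S_n$ act freely on $\mathcal T$ by $(\sigma u)_{\sigma(x)}=u_x$. An agent who renames each evaluation $x$ as $\sigma(x)$ has table $\sigma u$.

A *mechanism* first draws a finite design. The design lists the objects, the number of peers on each, and the $m\ge1$ objects that the agent evaluates. She sees her objects either all at once, or one at a time without knowing $m$. For object $t$ she observes $X_t$ and submits an information report $Y_t\in[n]$ and a prediction $\mathbf F_t\in\Delta$. A *minimal* mechanism omits the predictions. She learns nothing about her peers' reports until the end.

The payment, averaged over any further randomization, depends on the design and on all reports. We assume that it is continuous in the predictions, and bounded in absolute value by a function $b$ of the design with $\mathbb E\,b<\infty$. Continuity is a real restriction. It excludes lexicographic tie-breaking between predictions, which an agent at a tie can evade at arbitrarily small cost.

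A strategy may use everything the agent has observed. It suffices to consider pure strategies. Best responses are always taken against honest peers.

**Definition 1.** *A strategy is consistent if, for some $\sigma\in S_n$, it always reports $Y_t=\sigma(X_t)$. A mechanism is strictly consistent for $R$ if every best response is consistent. It is strictly truthful for $R$ if every best response reports $Y_t=X_t$.*

Consistent strategies with honest predictions are optimal in the BTS with Private Priors, but that mechanism is not strictly consistent. An agent earns just as much by naming the values in their order of first appearance, in which case her first information report says nothing.

### Quadratic Scoring Rule

We use the rule $S(\mathbf F,z)=\frac12+\mathbf F(z)-\frac12\|\mathbf F\|^2$, with the Euclidean norm. If $Z$ has distribution $w$, then

$$\mathbb E\,S(\mathbf F,Z)=\tfrac12+\tfrac12\|w\|^2-\tfrac12\|\mathbf F-w\|^2. \tag{1}$$

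## Populations Served by One Mechanism

The reach of a single mechanism is described by the following sets.

**Definition 2.** *A segment is an open set $U\subseteq\mathcal T$ such that $U\cap\sigma U=\emptyset$ for all $\sigma\neq id$.*

For the lower bounds we attach a belief $R_u$ to each table $u$. Let $\bar u=\frac1n\sum_xu_x$ and $\eta=\frac12\min_{x,z}u_x(z)$. The type $\omega$ is uniform on $[n]$, and

$$R_u(X=x|\omega)=(1-\eta)\mathbb 1_{x=\omega}+\frac\eta n,\qquad R_u(Z=\cdot\,|\omega)=\frac{u_\omega-\eta\bar u}{1-\eta}.$$

This belief is fully mixed, has table $u$, and depends continuously on $u$. Renaming both $X$ and $\omega$ by $\sigma$ turns it into $R_{\sigma u}$.

**Proposition 1.** *Every mechanism has a segment $U$ with the following properties. If the mechanism is strictly consistent for $R_u$, then $\sigma u\in U$ for some $\sigma$. If it is strictly truthful for $R_u$, then $u\in U$.*

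*Proof.* The agent has countably many information sets, so her strategies form a countable product of compact sets. By dominated convergence, her expected payment is continuous on this product. Hence best responses exist, and optimal predictions exist for any fixed rule of information reports.

Let $V(u)$ be her largest expected payment under $R_u$ among strategies with $Y_t=X_t$. By renaming, the largest expected payment under $R_u$ among strategies with $Y_t=\sigma(X_t)$ is $V(\sigma u)$.

The function $V$ is continuous. Indeed, for a design $d$, let $\epsilon_d(u,v)\le2$ be the $\ell_1$ distance between the joint laws of all evaluations under $R_u$ and $R_v$. Then $|V(u)-V(v)|\le\mathbb E[b(d)\epsilon_d(u,v)]$, which tends to $0$ as $v\to u$. Therefore

$$U=\{v\in\mathcal T:V(v)>V(\rho v)\text{ for all }\rho\ne id\}$$

is a segment.

Suppose that the mechanism is strictly consistent for $R_u$, and take a best response, with permutation $\sigma$. If $\sigma u\notin U$, there is also a best response with a permutation $\rho\ne\sigma$. Choose $x$ with $\sigma(x)\ne\rho(x)$. Follow the first strategy when $X_1=x$, and the second otherwise.

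The agent knows $X_1$ whenever she acts, so both strategies are optimal conditional on each value of $X_1$. The combined strategy is thus a best response. However, its first report is $\sigma(x)$ both for $X_1=x$ and for $X_1=\rho^{-1}\sigma(x)\neq x$, so it is not consistent. This contradiction gives $\sigma u\in U$. Under strict truthfulness, $\sigma=id$. □

### Bayesian Truth Serum with a Label Score

We now build a mechanism for any given segment $U$. The idea is to pay a small bonus that is positive exactly on $U$. A bonus computed from the predictions alone would distort them. We instead pay its tangent plane, evaluated at the peers' reports, as in the representation of proper scoring rules by Savage (1971).

Choose a $C^2$ function $\varphi\ge0$ on $(\operatorname{aff}\Delta)^n$ that is positive exactly on $U$. To obtain one, write $U$ as a countable union of open balls and add bump functions with sufficiently small coefficients. Scale $\varphi$ so that its Hessian has operator norm at most $\frac12$ and the score $L$ below satisfies $|L|\le1$.

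**BTS with a Label Score.** The mechanism $\mathcal M_U$ proceeds as follows.

1. Show the agent one object at a time, continuing after each with a fixed probability $\tau\in(0,1)$. Collect $Y_t$ and $\mathbf F_t$, and one peer report $Z_t$.
2. The *prediction* score is $\sum_tS(\mathbf F_t,Z_t)$.
3. The *information* score is $1-\max_{Y_t=Y_{t'}}\frac12\|\mathbf F_t-\mathbf F_{t'}\|^2$.
4. If some value is never reported, set $L=0$. Otherwise, let $t(y)$ be the first round with report $y$. Put $\mathbf F^*=(\mathbf F_{t(y)})_y$ and $\mathbf Z^*=(e_{Z_{t(y)}})_y$, where $e_z$ is the point mass at $z$. The *label* score is
$$L=\varphi(\mathbf F^*)+\langle\nabla\varphi(\mathbf F^*),\mathbf Z^*-\mathbf F^*\rangle .$$
5. Pay the sum of the three scores plus $1$.

The first three steps are the BTS with Private Priors, averaged over a uniform threshold. The payment lies in $[0,m+3]$ and is continuous in the predictions.

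To illustrate, let $n=2$ and $U=\{u:u_1(1)>u_2(1)\}$. An honest agent with $u\in U$ expects the bonus $\varphi(u)>0$ once she has seen both values. If she swaps the labels, her table leaves $U$ and the bonus disappears. She can announce predictions that lie in $U$, but they lose more in prediction score than they gain in label score.

**Theorem 1.** *For every belief with table $u\in U$, the unique best response in $\mathcal M_U$ is to report $Y_t=X_t$ and $\mathbf F_t=u_{X_t}$. Conditional on any sequence of evaluations that contains all $n$ values, a strategy that misreports an evaluation loses at least*

$$\gamma(u)=\min\{\varphi(u),\ \delta^2/10\},\qquad \delta=\min_{x\ne y}\|u_x-u_y\| .$$

*Proof.* Condition on the agent's entire sequence $x_1,\dots,x_m$. This fixes her reports, and $Z_t$ has distribution $w_t=u_{x_t}$. If all values are reported, let $w^*=(w_{t(y)})_y$ and $\Phi=\varphi(w^*)$. Otherwise let $\Phi=0$. In the first case, Taylor's theorem gives

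$$\mathbb E L=\varphi(\mathbf F^*)+\langle\nabla\varphi(\mathbf F^*),w^*-\mathbf F^*\rangle\le\Phi+\tfrac14\|\mathbf F^*-w^*\|^2 .$$

The rounds $t(y)$ are distinct. So by (1), in both cases her conditional expected payment is at most

$$C+\Phi-\tfrac14\sum_t\|\mathbf F_t-w_t\|^2-\max_{Y_t=Y_{t'}}\tfrac12\|\mathbf F_t-\mathbf F_{t'}\|^2, \tag{2}$$

where $C=2+\sum_t(\frac12+\frac12\|w_t\|^2)$ depends neither on her reports nor on $U$.

Consider the map $y\mapsto x_{t(y)}$. If it is not injective, then $w^*\notin\mathcal T$. If it is a permutation other than the identity, then $w^*$ is a nontrivial relabeling of $u$, so $w^*\notin U$. Hence $\Phi=\varphi(u)$ if all values are reported and $x_{t(y)}=y$ for all $y$, and $\Phi=0$ otherwise.

Honest reporting earns $C+\varphi(u)$ if the sequence contains all values, and $C$ if it does not. By (2), it is optimal on every sequence, and any dishonest prediction is strictly worse.

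Now let the sequence contain all values, and suppose that $Y_t=y\ne x_t$. If $\Phi=0$, the agent loses at least $\varphi(u)$. Otherwise $x_{t(y)}=y$, so $t\ne t(y)$. Put

$$a_1=\|\mathbf F_t-u_{x_t}\|,\quad a_2=\|\mathbf F_{t(y)}-u_y\|,\quad a_3=\|\mathbf F_t-\mathbf F_{t(y)}\| .$$

Then $a_1+a_2+a_3\ge\delta$. By (2) and the Cauchy–Schwarz inequality, she loses at least $\frac14a_1^2+\frac14a_2^2+\frac12a_3^2\ge\delta^2/10$.

Finally, every history extends with positive probability to a sequence that contains all values. Thus every deviation lowers the expected payment. □

This settles the intermediate populations that are specified by their posteriors.

**Theorem 2.** *Let $B\subseteq\mathcal T$ be nonempty. Some mechanism is strictly truthful for all beliefs with table in $B$ if and only if $\sigma u\notin\overline B$ for all $u\in B$ and $\sigma\ne id$.*

*Proof.* If such a mechanism exists, Proposition 1 places $B$ inside a segment $U$. Then $\sigma U$ is a neighborhood of $\sigma u$ that misses $B$. Conversely, under the stated condition, the segment

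$$\{v\in\mathcal T:\operatorname{dist}(v,B)<\operatorname{dist}(\sigma v,B)\text{ for all }\sigma\ne id\}$$

contains $B$, and Theorem 1 applies. □

One useful segment is

$$U^*=\Big\{u\in\mathcal T:\prod_xu_x(x)>\prod_xu_x(\sigma(x))\text{ for all }\sigma\ne id\Big\}.$$

It contains every table for which some positive vector $c$ satisfies $u_x(x)/c_x>u_x(y)/c_y$ whenever $x\ne y$. Taking $c$ to be the prior of a peer's evaluation gives the self-predicting beliefs (Faltings, Jurca, and Radanovic 2017). Taking $c_y=\sqrt{Pr(X=Z=y)}$ gives all homogeneous beliefs, by the Cauchy–Schwarz argument of Kamble et al. (2018). One mechanism is therefore strictly truthful for both classes at once.

## Fully Heterogeneous Populations

We now allow every table. To see why one mechanism fails even for consistency, let $n=3$ and place the posteriors at the corners of a small equilateral triangle in $\Delta$. Rotate the triangle continuously by $120^\circ$. Under strict consistency, the agent's optimal permutation cannot change along the way, since a change requires a tie. Yet the final table is a cyclic relabeling of the initial one, so her optimal permutation must have changed.

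The general obstruction is the *Schwarz genus* of the covering $\mathcal T\to\mathcal T/S_n$. It is the least number of open sets that cover the quotient and each admit a continuous section. The images of such sections are exactly the segments. Hence the genus is the least number of segments whose $S_n$-translates cover $\mathcal T$. Smale (1987) used the same invariant to bound the branching of root-finding algorithms. We use two results from topology.

**Fact 1** (arXiv:2612.29248). *For $d,n\ge2$, the covering of unordered by ordered configurations of $n$ distinct points in $\mathbb R^d$ has genus $(d-1)(n-s(n))+1$.*

The lower bound is due to Vassiliev (1988) and Karasev (2009), and the prime power case also follows from (Blagojević and Ziegler 2014). Since $\operatorname{int}\Delta$ is homeomorphic to $\mathbb R^{n-1}$, the genus of $\mathcal T$ is $g(n)$ for $n\ge3$. For $n=2$, the segment $\{u_1(1)>u_2(1)\}$ shows that it is $g(2)=1$.

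**Fact 2** (Bárány, Shlosman, and Szűcs 1981; Babson and Kozlov 2006). *For $k\ge r\ge2$, the space of $r$-tuples of probability vectors on $[k]$ with pairwise disjoint supports is $(k-r-1)$-connected. Here $(-1)$-connected means nonempty.*

### Consistent Reporting

A *menu* is a finite list of mechanisms, from which the agent chooses before she sees any object. This is a finite version of the temporal separation of Witkowski and Parkes (2012). A best response now consists of a choice and a strategy. The designer needs no knowledge of the agent's belief.

**Theorem 3.** *The smallest menu for which every best response of every belief is consistent has exactly $g(n)$ entries. Fewer mechanisms do not suffice even if the designer assigns them according to beliefs.*

*Proof.* In such a menu, any optimal entry for $R_u$ is strictly consistent for $R_u$. Whenever every $R_u$ has a strictly consistent mechanism in a list, Proposition 1 shows that the translates of the associated segments cover $\mathcal T$. So the list has at least $g(n)$ entries.

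Conversely, take segments $U_1,\dots,U_{g(n)}$ whose translates cover $\mathcal T$. Offer the mechanisms $\mathcal M_{U_j}$, with functions $\varphi_j$ and a common $\tau$. Fix a belief with table $u$, and let $\pi>0$ be the probability that the agent sees all values.

If $\sigma u\in U_j$, rename her evaluations by $\sigma$ and apply Theorem 1. Her unique best response in entry $j$ reports $\sigma(X_t)$ and earns $\mathbb EC+\pi\varphi_j(\sigma u)>\mathbb EC$. If no relabeling of $u$ lies in $U_j$, then $\Phi=0$ in (2), and entry $j$ earns at most $\mathbb EC$. An entry of the first kind exists, so she chooses one and reports consistently. □

Like the consistency theorem of Radanovic and Faltings (2015), this is a statement about best responses. It also applies to peers who relabel, provided that $R$ describes their reports and is stochastically relevant.

### Truthful Reporting

A menu cannot give strict truthfulness to everyone. The best payment for $R_u$ with true labels is available to $R_{\sigma u}$ with false labels, and vice versa. The designer must therefore know something about the agent and assign her a mechanism. The segments must now cover $\mathcal T$ without their translates.

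The least size of such a cover is the $G$-covering number of Martinez-Figueroa (2021), who gave a topological lower bound and conjectured that it is tight. We prove both directions for our space.

**Lemma 1.** *The least number of segments that cover $\mathcal T$ is $K(n)$.*

*Proof.* Write $g=g(n)$. Suppose that $U_1,\dots,U_k$ cover $\mathcal T$. An orbit has $n!$ points, and no segment contains two of them. Every orbit therefore meets one of $U_1,\dots,U_{k-n!+1}$. This gives $g\le k-n!+1$, i.e. $k\ge K(n)$.

For the converse, take segments $W_1,\dots,W_g$ whose translates cover $\mathcal T$. Let $\lambda_1,\dots,\lambda_g$ be an invariant partition of unity subordinate to the sets $\bigcup_\sigma\sigma W_j$. For $u$ in the $j$-th set, let $\sigma_j(u)$ be the unique permutation with $u\in\sigma_j(u)W_j$. It is locally constant in $u$. The weights $\lambda_j(u)$ and vertices $\sigma_j(u)$ define a continuous equivariant map from $\mathcal T$ to the $g$-fold join $J=S_n*\dots*S_n$. This join is a complex of dimension $g-1$ whose simplices are permuted freely.

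Let $N$ be the space of families $(\mu_\sigma)_{\sigma\in S_n}$ of probability vectors on $[K(n)]$ with pairwise disjoint supports. Let $S_n$ act on it by $(\rho\mu)_\sigma=\mu_{\rho^{-1}\sigma}$. By Fact 2, $N$ is $(g-2)$-connected. An equivariant map $J\to N$ can thus be built skeleton by skeleton, extending over one simplex of each orbit and translating. Composition gives an equivariant map $f:\mathcal T\to N$.

The open sets $U_i=\{u:f(u)_{id}(i)>0\}$, for $i\in[K(n)]$, cover $\mathcal T$. If $u$ and $\rho u$ both lie in $U_i$, then $i$ belongs to the supports of both $f(u)_{id}$ and $f(u)_{\rho^{-1}}$. This forces $\rho=id$, so each $U_i$ is a segment. □

**Theorem 4.** *The least number of mechanisms such that, for every belief, one of them is strictly truthful is $K(n)$.*

*Proof.* By Proposition 1, the segments of any such mechanisms cover $\mathcal T$. By Theorem 1, any cover by segments yields such mechanisms. Lemma 1 completes the proof. □

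If each agent is assigned a segment that contains her table, honest reporting is a strict Bayes-Nash equilibrium. Segments are open, so an assignment remains valid under sufficiently small errors in the table.

The $n!$ translates of $U^*$ already cover all tables outside a null set. The additional mechanisms matter as soon as incentives must exceed a fixed cost, even when posteriors are well separated.

**Proposition 2.** *With the $K(n)$ mechanisms of Theorem 4, the loss $\gamma$ of Theorem 1 can be bounded away from zero on any compact set of tables. Conversely, there is a compact set $\mathcal C\subset\mathcal T$ with the following property. Given fewer than $K(n)$ mechanisms, there is $u\in\mathcal C$ such that, for every $\epsilon>0$ and all $v$ sufficiently near $u$, each mechanism lets $R_v$ earn at least her best truthful payment minus $\epsilon$ with a nontrivial relabeling.*

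*Proof.* For the first claim, assign each agent the mechanism with the largest $\varphi_j(u)$. The function $\min\{\max_j\varphi_j(u),\delta(u)^2/10\}$ is positive and continuous on $\mathcal T$.

For the second, there is an equivariant retraction $r$ of $\mathcal T$ onto a compact invariant subset $\mathcal C$ (Blagojević and Ziegler 2014, Theorem 3.13). If segments $U_j$ cover $\mathcal C$, then the segments $r^{-1}(U_j)$ cover $\mathcal T$. So fewer than $K(n)$ segments miss some $u\in\mathcal C$. Apply this to the segments from Proposition 1. For each mechanism we get $\rho\ne id$ with $V(\rho u)\ge V(u)$, and the claim follows from the continuity of $V$. □

### Minimal Mechanisms

The number $K(n)$ does not come from the prediction reports. It also arises in the usual multi-task model, where strategies are *memoryless*: the agent applies one stochastic matrix $\Theta$ independently to each evaluation. Write $P(x,z)=p_xu_x(z)$ for the joint distribution of $X$ and $Z$.

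**Theorem 5.** *Let $\mathcal P$ be a compact set of fully mixed, stochastically relevant joint distributions. There are $K(n)$ minimal mechanisms, using one peer and a fixed number of objects that depends on $\mathcal P$, such that for each $P\in\mathcal P$ one of them pays honesty strictly more than every other memoryless strategy. If $\mathcal P$ contains the joint distributions of all $R_u$ with $u\in\mathcal C$, fewer minimal mechanisms do not suffice, whatever their designs.*

*Proof.* Permutations are memoryless strategies, so the lower bound follows from Proposition 2.

For the upper bound, let $\mathcal P_j$ be the compact set of $P\in\mathcal P$ whose table satisfies $\varphi_j(u)=\max_i\varphi_i(u)$. These $K(n)$ sets cover $\mathcal P$, and the tables of $\mathcal P_j$ lie in the segment $U_j$. Fix $j$. Let $P^\Theta$ be the joint distribution of the reports under $\Theta$, and put $|\Theta|=\sum_{x\ne y}\Theta_{xy}$. Then $\|P^\Theta-P\|_1\le2|\Theta|$.

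The function $G_0(P)=\frac12\sum_xp_x\|u_x\|^2$ extends continuously to all joint distributions and is smooth at fully mixed ones. If $\tilde u_y$ is the posterior given report $y$, the variance decomposition gives

$$G_0(P)-G_0(P^\Theta)=\tfrac12\sum_{x,y}p_x\Theta_{xy}\|u_x-\tilde u_y\|^2 .$$

For $P\in\mathcal P_j$, this vanishes only if each report comes from at most one evaluation, i.e. if $\Theta$ is a permutation. As $\Theta\to I$, we have $\tilde u_y\to u_y$ uniformly on $\mathcal P_j$. So near $I$ the difference is at least a positive constant times $|\Theta|$.

The compact set $\mathcal P_j$ is disjoint from its nontrivial relabelings. Choose a continuous $\chi$ with values in $[0,1]$ that equals $1$ near $\mathcal P_j$ and $0$ on those relabelings, and let $G=G_0+\chi$. Then $G(P)>G(P^\Theta)$ for $P\in\mathcal P_j$ and $\Theta\ne I$. By compactness and the bound near $I$, there is $c>0$ such that $G(P)-G(P^\Theta)\ge c|\Theta|$ for all such $P$ and $\Theta$.

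The function $G$ is smooth around the closed $\beta$-neighborhood of $\mathcal P_j$ in the $\ell_1$ norm, for some $\beta\in(0,1)$. By mollification and $C^1$ polynomial approximation, for each $\epsilon>0$ there is a polynomial $H$ such that $E=H-G$ satisfies $|E|\le\epsilon$ on all joint distributions and has derivative of norm at most $\epsilon$ on that neighborhood. Treating the cases $\|P^\Theta-P\|_1\le\beta$ and $\|P^\Theta-P\|_1>\beta$ separately gives

$$|E(P)-E(P^\Theta)|\le4\epsilon|\Theta|/\beta .$$

For small $\epsilon$ we obtain $H(P)-H(P^\Theta)\ge c|\Theta|/2$.

Finally, a monomial $\prod_tP^\Theta(y_t,z_t)$ is the probability that the first report pairs equal $(y_t,z_t)$. Replacing each monomial of $H$ by the corresponding indicator gives a payment on $\deg H$ objects with expectation $H(P^\Theta)$. □

## Conclusion

Within the class of mechanisms considered here, the impossibility result for heterogeneous agents has an exact size. A choice among $g(n)$ options, made before the first object, is necessary and sufficient for strict consistency. Sorting agents into $K(n)$ classes is necessary and sufficient for strict truthfulness. Our constructions are not optimized for the strength of their incentives, and they do not address other equilibria or how the designer learns an agent's class. It would also be interesting to find the two numbers when the number of object types is smaller than $n$, since the posteriors then lie in a lower-dimensional subspace.

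## References

Agarwal, A.; Mandal, D.; Parkes, D. C.; and Shah, N. 2017. Peer prediction with heterogeneous users. In *EC'17*.

arXiv:2612.29248. 2026. The Vassiliev–Karasev lower bound for the Schwarz genus of configuration spaces is sharp. Preprint.

Aznag, A.; Bowers, R.; Cummings, R.; Hartline, J.; vonAllmen, M.; and Waggoner, B. 2026. Sample complexity of peer prediction. arXiv:2608.16838.

Babson, E., and Kozlov, D. N. 2006. Complexes of graph homomorphisms. *Israel Journal of Mathematics* 152.

Bárány, I.; Shlosman, S. B.; and Szűcs, A. 1981. On a topological generalization of a theorem of Tverberg. *Journal of the London Mathematical Society* 23:158–164.

Blagojević, P. V. M., and Ziegler, G. M. 2014. Convex equipartitions via equivariant obstruction theory. *Israel Journal of Mathematics* 200. arXiv:1202.5504.

Dasgupta, A., and Ghosh, A. 2013. Crowdsourced judgement elicitation with endogenous proficiency. In *WWW'13*.

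Faltings, B.; Jurca, R.; and Radanovic, G. 2017. Peer Truth Serum: Incentives for crowdsourcing measurements and opinions. arXiv:1704.05269.

Frongillo, R. 2026. Joint-task truthfulness of the DMI mechanism. arXiv:2606.19618.

Frongillo, R., and Witkowski, J. 2017. A geometric perspective on minimal peer prediction. *ACM Transactions on Economics and Computation* 5(3).

Kamble, V.; Marn, D.; Shah, N.; Parekh, A.; and Ramchandran, K. 2018. A truth serum for large-scale evaluations. arXiv:1507.07045.

Karasev, R. N. 2009. The genus and the category of configuration spaces. *Topology and its Applications* 156(14):2406–2415.

Kong, Y. 2020. Dominantly truthful multi-task peer prediction with a constant number of tasks. In *SODA'20*.

Kong, Y. 2026. Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225.

Kong, Y., and Schoenebeck, G. 2019. An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM Transactions on Economics and Computation* 7(1).

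Martinez-Figueroa, F. 2021. Generalized Borsuk graphs. arXiv:2110.06453.

Radanovic, G., and Faltings, B. 2015. Incentives for subjective evaluations with private beliefs. In *AAAI'15*.

Savage, L. J. 1971. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association* 66(336):783–801.

Shnayder, V.; Agarwal, A.; Frongillo, R.; and Parkes, D. C. 2016. Informed truthfulness in multi-task peer prediction. In *EC'16*.

Smale, S. 1987. On the topology of algorithms, I. *Journal of Complexity* 3.

Vassiliev, V. A. 1988. Braid group cohomologies and algorithm complexity. *Functional Analysis and Its Applications* 22(3):182–190.

Witkowski, J., and Parkes, D. C. 2012. Peer prediction without a common prior. In *EC'12*.

Zheng, S.; Yu, F.-Y.; and Chen, Y. 2021. The limits of multi-task peer prediction. In *EC'21*.
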